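# Order-Optimality of Speculative Decoding: A Short Proof by Sampling the Output First

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Order-Optimal Draft–Verify Decoding* [1, Theorem 3.1] states that speculative decoding (SD) has the stochastically smallest rejection count among unbiased single-proposal token-level algorithms, and that mean-optimality forces maximal agreement at each step. The proof in [1] solves a dynamic program. We replace it by a pointwise comparison (Theorem 3.1). If the output is drawn first, every algorithm becomes a list of thresholds applied to the same random numbers, and SD has the highest thresholds. We also give a two-token example showing that the conditional form of unbiasedness, on which both proofs rely, cannot be dropped (Proposition 3.3).

## 1 Introduction

Speculative decoding [2, 3] samples exactly from an autoregressive target by accepting or correcting tokens proposed by a cheaper model. Yin, Chen, Huang and Wang [4] proved that it minimizes the expected number of rejections among unbiased token-level algorithms. Theorem 3.1 of [1] extends this to the expectation of every nondecreasing function of that number. Its proof, the only earlier one we know, introduces a value function for each cost, shows by backward induction that the increments of this function are nonnegative, and solves a weighted transport problem at each state.

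No optimization is needed. All competing algorithms have the same output law, so we can give them the same output and compare their rejections position by position.

**Contributions.** We give (i) a *self-contained proof* of Theorem 3.1 of [1], including its moment and equality statements (Theorem 3.1); (ii) a *rigidity* statement that follows at once from this proof (Corollary 3.2); and (iii) an *example* that settles how the word "unbiased" must be read (Proposition 3.3). The temperature and block-verification results of [1] are separate statements and are not treated here.

**Notation.** The alphabet $\mathcal V$ and the horizon $T$ are finite. For a prefix $x\in\mathcal V^{n-1}$, the target and proposal conditionals are $q_n(\cdot\mid x)$ and $p_n(\cdot\mid x)$, and $q(x)$ is the target probability of $x$. We write $X_{<n}$ for $X_{1:n-1}$ and put

$$m_n(u\mid x)=\min\{p_n(u\mid x),\,q_n(u\mid x)\},\qquad \mathrm{TV}_n(x)=1-\sum_{u\in\mathcal V} m_n(u\mid x).$$

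Thus $\mathrm{TV}_n(x)$ is the total-variation distance between the two conditionals.

## 2 Preliminaries: admissible algorithms and speculative decoding

At position $n$, an algorithm draws one proposal $Y_n$ and emits a token $X_n$. Its running and total rejection counts are

$$S_n=\sum_{j\le n}\mathbf 1\{X_j\ne Y_j\},\qquad N_{\rm rej}=S_T.$$

We call the algorithm *admissible* if, for every $n$ and every state $(x,s)$ of positive probability,

$$X_n\sim q_n(\cdot\mid x)\quad\text{and}\quad Y_n\sim p_n(\cdot\mid x)\qquad\text{given } X_{<n}=x,\ S_{n-1}=s. \tag{1}$$

Averaging over $s$ and applying the chain rule gives $X_{1:T}\sim q$.

Condition (1) describes the unbiased token-level algorithms over which [1] optimizes: its dynamic program chooses a coupling of $q_n(\cdot\mid x)$ and $p_n(\cdot\mid x)$ at each state $(x,s)$. We assume no Markov property. An algorithm that selects such a coupling using its entire past, including private randomness, satisfies (1) by averaging.

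SD uses fresh randomness at each position. Suppressing the prefix, it accepts a proposal $v$ with probability $\min\{1,q_n(v)/p_n(v)\}$, and otherwise emits a token drawn proportionally to $[q_n-p_n]_+$. A rejected proposal has $q_n(v)<p_n(v)$, so it is never redrawn. Hence, whatever the past, $X_n=Y_n=u$ has probability $m_n(u)$. Rejection has probability $\mathrm{TV}_n=\sum_u[q_n(u)-p_n(u)]_+$, so $X_n=u$ has probability $m_n(u)+[q_n(u)-p_n(u)]_+=q_n(u)$. Thus SD is admissible.

## 3 Token-level optimality on a common output

### 3.1 Stochastic minimality and the equality case

**Theorem 3.1** (Order-optimality of SD; [1, Theorem 3.1])**.** *Let $A$ be admissible.*

*(a) For every nondecreasing $\varphi:\{0,\dots,T\}\to\mathbb R$,*

$$\mathbb E_{\rm SD}[\varphi(N_{\rm rej})]\le \mathbb E_A[\varphi(N_{\rm rej})].$$

*So SD has the least mean, second moment and exponential moments $\mathbb E[e^{\lambda N_{\rm rej}}]$, $\lambda>0$, and the least variance among algorithms that share its mean.*

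*(b) $A$ minimizes the mean if and only if $\mathbb P_A\{X_n=Y_n\mid X_{<n}=x\}=1-\mathrm{TV}_n(x)$ for every $n$ and every prefix $x$ that can occur, that is, with $q(x)>0$. In particular, this equality holds if $A$ is optimal for all nondecreasing $\varphi$.*

*Proof.* **Step 1 (SD has the highest thresholds).** Define

$$a_n^A(u\mid x,s)=\mathbb P_A\{X_n=Y_n=u\mid X_{<n}=x,\ S_{n-1}=s\},$$

with the value $m_n(u\mid x)$ at states of probability zero. The event $X_n=Y_n=u$ implies both $X_n=u$ and $Y_n=u$. So by (1) and Section 2,

$$a_n^A(u\mid x,s)\le m_n(u\mid x)=a_n^{\rm SD}(u\mid x,s). \tag{2}$$

**Step 2 (One sample serves all algorithms).** Draw $Z_{1:T}\sim q$ and, independently, i.i.d. uniform variables $U_1,\dots,U_T$ on $(0,1)$. Put $H_n=U_n\,q_n(Z_n\mid Z_{<n})$ and define a counter by

$$C_0^A=0,\qquad C_n^A=C_{n-1}^A+\mathbf 1\big\{H_n>a_n^A(Z_n\mid Z_{<n},C_{n-1}^A)\big\}.$$

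The variables $(Z_{<n},U_{<n})$ determine $C_{n-1}^A$. Given them, $Z_n$ has law $q_n(\cdot\mid Z_{<n})$ and $U_n$ is an independent uniform. Since $a_n^A\le q_n$, at step $n$ the pair (prefix, counter) moves from $(x,s)$

$$\begin{aligned}&\text{to }(xu,s)&&\text{with probability } a_n^A(u\mid x,s),\\ &\text{to }(xu,s+1)&&\text{with probability } q_n(u\mid x)-a_n^A(u\mid x,s).\end{aligned}$$

By (1) and the definition of $a_n^A$, these are also the one-step probabilities of $(X_{1:n},S_n)$ under $A$. Both pairs start at $(\emptyset,0)$, so by induction they have the same law at each time $n$. In particular, $C_T^A$ has the law of $N_{\rm rej}$ under $A$, and this holds for SD too. By (2), at every sample point,

$$C_T^A\ \ge\ \sum_{n=1}^T\mathbf 1\{H_n>m_n(Z_n\mid Z_{<n})\}\ =\ C_T^{\rm SD}. \tag{3}$$

Applying $\varphi$ and taking expectations proves the inequality in (a). The moment claims are the cases $\varphi(t)=t,\ t^2,\ e^{\lambda t}$. Subtracting the common squared mean gives the variance claim.

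**Step 3 (Equality of means).** Since $X_{<n}\sim q$ under both algorithms,

$$\mathbb E_A[N_{\rm rej}]-\mathbb E_{\rm SD}[N_{\rm rej}]=\sum_{n=1}^T\ \sum_{x\in\mathcal V^{n-1}:\,q(x)>0}q(x)\Big(1-\mathrm{TV}_n(x)-\mathbb P_A\{X_n=Y_n\mid X_{<n}=x\}\Big).$$

Summing (2) over $u$ and averaging over $s$ shows that each bracket is nonnegative. The total therefore vanishes exactly when every bracket does, which is (b). $\square$

The cost $\varphi$ enters only after the comparison (3) is complete. This removes the value function, the Bellman principle, the monotonicity induction and the weighted transport problem of [1]. The one induction that remains says that equal one-step probabilities give equal laws. The conclusion (3) also holds for all admissible algorithms on a single probability space, which makes the next statement immediate.

**Corollary 3.2** (Rigidity)**.** *If an admissible $A$ ties with SD for one strictly increasing $\varphi$, then $(X_{1:T},N_{\rm rej})$ has the same law under $A$ and under SD.*

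*Proof.* By (3), the variable $\varphi(C_T^A)-\varphi(C_T^{\rm SD})$ is nonnegative, and by assumption its mean is zero. Hence $(Z_{1:T},C_T^A)=(Z_{1:T},C_T^{\rm SD})$ almost surely. By Step 2, these two pairs have the laws in question. $\square$

A mean-optimal algorithm is therefore optimal for every nondecreasing cost, and the variance comparison in Theorem 3.1(a) is always an equality.

### 3.2 Why unbiasedness must hold conditionally

In [1], unbiasedness is first described as the requirement that the output have law $q$. The conditional form (1) enters when the dynamic program restricts each state $(x,s)$ to couplings of $q_n(\cdot\mid x)$ and $p_n(\cdot\mid x)$. Without that restriction the theorem is false.

**Proposition 3.3** (An exact output law is not enough)**.** *Suppose (1) is required only given $X_{<n}=x$, which still ensures $X_{1:T}\sim q$. Then there is an instance with $T=2$ and $\mathcal V=\{0,1\}$ in which neither SD nor any other algorithm has a stochastically smallest rejection count.*

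*Proof.* Let $q_1$ and $p_2$ be point masses at $0$, and let $p_1$ and $q_2$ be uniform. Then $X_1=Y_2=0$, so $N_{\rm rej}=Y_1+X_2$ is a sum of two fair bits and has mean $1$ under every algorithm. The rules $X_2=Y_1$ and $X_2=1-Y_1$ both meet the weakened requirement. The first has $\mathbb P\{N_{\rm rej}\ge1\}=1/2$, and the second has $\mathbb P\{N_{\rm rej}\ge2\}=0$. A count stochastically below both would have mean at most $1/2$, a contradiction. $\square$

Under SD the two bits are independent, and the two tail probabilities are $3/4$ and $1/4$. Mean-optimality and part (b) do survive the weakening, because the identity in Step 3 and the signs of its brackets need only the marginals given the prefix.

## 4 Applications

The construction has two further uses in analyzing verifiers.

- **Compute the optimal law from target samples.** Given the output $x_{1:T}$, the rejection count of SD is distributed as a sum of independent Bernoulli variables with parameters $[1-p_n(x_n\mid x_{<n})/q_n(x_n\mid x_{<n})]_+$. This is the middle expression in (3).

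- **Allow costs that depend on the text.** Both sides of (3) share the output $Z_{1:T}$. So SD minimizes $\mathbb E[\Phi(X_{1:T},N_{\rm rej})]$ among admissible algorithms whenever $\Phi$ is nondecreasing in its second argument.

## 5 Related Work

**Optimality of speculative decoding.** The algorithm and the exactness calculation in Section 2 come from [2, 3]. Its interpretation as a maximal coupling appears in [5]. The formula for the mean and the matching lower bound are Theorems 1 and 2 of [4], and Step 3 is that comparison with its equality case. The statement of Theorem 3.1 belongs to [1], whose proof also uses the elementary bound (2).

**Target-side sampling and shared randomness.** Sharma [6] and Tian [7] express the acceptance length of SD through truncated draft-to-target ratios along a target-sampled path. Step 2 takes the same viewpoint and applies it to every admissible verifier. Daliri, Musco and Suresh [8] use shared randomness to make the output independent of the choice of drafter. Our common output is only a device of proof.

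**Monotone couplings.** Sampling a uniform height under a probability mass function is the classical picture behind rejection sampling. Proving stochastic domination by feeding the same uniforms to two sequential constructions is also standard [9, 10]. What we add is the observation that, on a common output, these two devices reduce the theorem of [1] to (2).

**Verifiers with memory.** Sun et al. [11] note that procedures which depend on earlier accept/reject decisions can gain in one iteration at the expense of later ones. Proposition 3.3 is a small token-level instance of that trade.

## 6 Conclusion

An admissible algorithm can accept a given token with probability at most the smaller of its proposal and target probabilities, and SD attains this bound for every token. When the output is sampled first, the bound becomes a pointwise ordering of rejection counts. Stochastic optimality follows by taking expectations, and the characterization of mean-optimal algorithms follows by linearity.
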